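# Sharp smoothness thresholds for least squares approximation of varying coefficient quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable selection in regular parametric models can be reduced to least squares. We ask whether quantile regression over a continuum of quantile levels admits such a reduction, in the sense of Le Cam's asymptotic equivalence to a Gaussian shift experiment. The number of covariates is fixed, their distribution is known, compactly supported and regular of dimension $d$, and the response has tails of a known shape. For coefficient functions of Hölder smoothness $\alpha>1$, we prove that an equivalent Gaussian shift exists if and only if $\alpha>2-1/(d+2)$. The threshold thus depends on the covariates, although every unknown function is univariate. For $d\ge2$ and $\alpha\le2$, we determine the distance to the best Gaussian shift up to logarithmic factors. A local approximation by linear least squares holds at all parameters if and only if $\alpha>2$. Above the first threshold, model selection probabilities transfer between quantile regression and least squares without any condition on signal strength.

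**Keywords**

Asymptotic equivalence; Least squares approximation; Model identification; Quantile regression; Varying covariate effects

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) over a continuum of levels describes how covariates act on different parts of a response distribution. Each effect is a function of the quantile level, and a covariate is relevant if this function is not identically zero. Peng et al. (2014) proposed an adaptive LASSO for finding the relevant covariates, and Zheng and Peng (2017) established the consistency of a BIC-type tuning parameter selector. High dimensional procedures were studied by Belloni and Chernozhukov (2011), Zheng et al. (2015) and Jacobson et al. (2026).

For a finite dimensional parameter there is a general route to such results. Wang and Leng (2007) replace the objective function by a least squares approximation, so that one analysis covers many models, including quantile regression at a single level. Zheng and Peng (2017) point out that this route is closed once the coefficients vary with the level, and they develop a separate theory for that reason.

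Their remark concerns an objective function, but it raises two questions about the model itself. (1) Is there any least squares problem that carries the same information as varying coefficient quantile regression? (2) If so, how accurate is it, and can it be linear in the coefficients?

We answer these questions in terms of Le Cam's distance, which compares two models over all decision problems with bounded loss. Let $\alpha$ be the smoothness of the coefficient functions. Let $d$ be the dimension of the covariate distribution, typically the number of continuous covariates. Put

$$\alpha_d=2-\frac1{d+2}.$$

Under the conditions of Section 2.1 there are three regimes.

- If $1<\alpha\le\alpha_d$, no Gaussian shift experiment is asymptotically equivalent to the model.
- If $\alpha_d<\alpha\le2$, an explicit nonlinear least squares problem is equivalent to it, but no linear one is.
- If $\alpha>2$, the equivalent problem can be linearized around a pilot estimate.

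For $d\ge2$ we also find the exact polynomial order of the approximation error in the middle regime. The smoothness assumed by Zheng and Peng (2017) corresponds to $\alpha=2$. There the best possible error is $n^{-1/(2d+2)}$, up to logarithms.

The closest earlier results concern density estimation on an interval. Nussbaum (1996) proved equivalence to white noise when the density has smoothness above $1/2$. Brown and Zhang (1998) showed that $1/2$ is critical, and Ray and Schmidt-Hieber (2018) found the order of the distance. A density is one degree less smooth than its quantile function, so their threshold corresponds to $\alpha_0=3/2$. Equivalence theorems for regression, such as those of Brown and Low (1996), Grama and Nussbaum (2002), Reiß (2008) and Jirak et al. (2026), take the form of the error distribution as known. Chen et al. (2017) derived the score of quantile regression specified at all levels, which appears in our linear approximation.

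Since all unknown functions are univariate, these results suggest the threshold $3/2$ for every design. That guess is false as soon as one covariate is continuous. The cause is an interaction between rough coefficient functions and errors of order $n^{-1/2}$ in the slopes. We are not aware of an earlier result that identifies this effect. Our upper bound uses the localization scheme of Nussbaum (1996) and adapts a transportation argument of Zhai (2018). Our lower bound applies to all Gaussian shifts at once and rests on the positivity of the empirical measure. Fourier analysis was used earlier by Beck (1985) to limit Gaussian couplings of multivariate empirical processes.

Throughout, the number of covariates is fixed and their distribution is known. A comparison of experiments needs a complete likelihood, so we also fix the shape of the response distribution outside the quantile range of interest.

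Section 2 introduces the approximation and gives the upper and lower bounds. Section 3 treats linear least squares and model identification. Examples are given in Section 4 and concluding remarks in Section 5. All proofs are in the Appendix.

## 2 The least squares approximation for varying coefficient quantile regression

Let $(Y_i,X_i)$, $i=1,\dots,n$, be a random sample from the model

$$Q_Y(\tau\mid X)=X'\beta(\tau),\qquad 0<\tau<1,\tag{1}$$

where $X=(1,Z')'\in\mathbb R^p$ has law $\Pi$. The levels of interest form an interval $\Delta=[\tau_L,\tau_U]$ with $0<\tau_L<\tau_U<1$. A prime denotes transposition and a dot denotes differentiation. The conditional density of $Y$ satisfies $f_\beta(x'\beta(\tau)\mid x)=1/\{x'\dot\beta(\tau)\}$. We write $P_\beta$ for the law of one observation and $\mathcal E_n=(P_\beta^n:\beta\in\Theta)$ for the experiment, with $\Theta$ specified below.

By a least squares problem we mean a *Gaussian shift experiment*. Here one observes

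$$W(\psi)=\langle\mu_\beta,\psi\rangle+B(\psi),\qquad\psi\in\mathbb H,$$

where $B$ is standard Gaussian white noise on a separable Hilbert space $\mathbb H$. The log likelihood is $-\mathrm{RSS}(\beta)/2$, where $\mathrm{RSS}(\beta)=\|\mu_\beta\|^2-2W(\mu_\beta)$ is the residual sum of squares without the term that is free of $\beta$. The space $\mathbb H$ and the map $\beta\mapsto\mu_\beta$ are arbitrary and may depend on $n$. The shift is *linear* if this map is affine.

The deficiency of an experiment $(P_\beta)$ with respect to $(Q_\beta)$ is $\inf_{\mathcal K}\sup_\beta\|\mathcal KP_\beta-Q_\beta\|_{TV}$, where $\mathcal K$ ranges over Markov kernels. Le Cam's distance $\mathcal D$ is the larger of the two deficiencies. Two sequences of experiments are asymptotically equivalent if their distance tends to zero.

Our approximation $\mathcal W_n$ is the Gaussian shift with

$$\mathbb H=L^2(\Pi\otimes dy),\qquad \mu_\beta(x,y)=2\sqrt{n f_\beta(y\mid x)}.\tag{2}$$

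### 2.1 Technical conditions

**C1.** (i) $\Pi$ has compact support $\mathcal X$, and $E(XX')>0$. (ii) For some $d\ge0$ and $c,C>0$,

$$c\rho^d\le\Pi\{x:|x-x_0|\le\rho\}\le C\rho^d,\qquad x_0\in\mathcal X,\ 0<\rho\le1.$$

**C2.** $G$ is a known distribution function with a positive, infinitely differentiable density $g$ on $\mathbb R$. The function $\sigma=\dot g/g$ satisfies $|\dot\sigma|\le C\min[1,\ g/\{G(1-G)\}]$.

**C3.** Fix $\alpha>1$, $R_0>0$ and $c_*\in(0,1)$, and let $I=G^{-1}(\Delta)$. The set $\Theta$ consists of all functions

$$\beta(\tau)=\theta(G^{-1}(\tau)),\qquad\theta(t)=te_1+b(t),\qquad e_1=(1,0,\dots,0)',$$

such that (i) $\|b\|_{C^\alpha}\le R_0$; (ii) $\dot b=0$ outside $I$; (iii) $x'\dot\theta(t)\ge c_*$ for all $x\in\mathcal X$ and $t\in\mathbb R$.

In C3(i), let $k$ be the largest integer strictly below $\alpha$. The norm is the sum of the supremum norms of the derivatives of order $0,\dots,k$ and the $(\alpha-k)$-Hölder seminorm of the $k$th derivative. Thus $\alpha=2$ means that $\dot\beta$ is Lipschitz on $\Delta$, as is the case when the conditional density is Lipschitz and bounded away from zero there.

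C1(ii) defines the dimension $d$. Its left inequality is used for the upper bounds and its right inequality for Theorem 2. C2 holds for the normal, logistic and Student $t$ distributions, including the Cauchy. C3(ii) extends the slopes as constants outside $\Delta$, so that the tails are shifted copies of those of $G$, with unknown shifts. C3(iii) prevents quantiles from crossing. Constant, varying and partial effects are all allowed.

### 2.2 Asymptotic properties

Define

$$\kappa=\frac{(d+2)(\alpha-\alpha_d)}{2(d+1)}.$$

**Theorem 1.** *Assume C1–C3 with $\alpha_d<\alpha\le2$. There is a constant $C$ such that, for all large $n$,*

$$\mathcal D(\mathcal E_n,\mathcal W_n)\le(\log n)^C\left\{n^{-\kappa}+n^{-(2\alpha-3)/(4\alpha-2)}\right\}.$$

The bound is global over $\Theta$. For $\alpha>2$ the parameter set is contained in the one for $\alpha=2$, so the bound for $\alpha=2$ applies. The next theorem shows that no other choice of Gaussian shift removes the first term.

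**Theorem 2.** *Assume C1–C3 with $1<\alpha\le2$. There is a constant $c>0$ such that, for all large $n$ and every Gaussian shift experiment $\mathcal F$ indexed by $\Theta$,*

$$\mathcal D(\mathcal E_n,\mathcal F)\ge c\min(1,n^{-\kappa}).$$

*The bound remains true when $\Theta$ is restricted to parameters with constant slopes.*

**Corollary 1.** *Assume C1–C3.*

*(i) $\mathcal E_n$ is asymptotically equivalent to some sequence of Gaussian shift experiments if and only if $\alpha>\alpha_d$.*

*(ii) If $d\ge2$ and $\alpha_d<\alpha\le2$, then $\inf_{\mathcal F}\mathcal D(\mathcal E_n,\mathcal F)$ and $\mathcal D(\mathcal E_n,\mathcal W_n)$ are both of order $n^{-\kappa}$ up to logarithmic factors. The infimum is over all Gaussian shifts.*

The threshold has a simple explanation. The data locate a quantile hyperplane only up to a tilt of order $n^{-1/2}$. Under such a tilt, an oscillation of the density with frequency $K$ in $y$ acquires frequency $K/\sqrt n$ in the covariates. The likelihood therefore depends on the counts in about $K(K/\sqrt n)^d$ cells. At $K=n^{(d+2)/(2d+2)}$ there is about one observation per cell, and the counts are not Gaussian. The permitted amplitude is $K^{1-\alpha}$, so the signal to noise ratio is $\sqrt nK^{1-\alpha}=n^{-\kappa}$.

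The failure for $3/2<\alpha\le\alpha_d$ is not caused by the size of the model. The proof of Lemma 1 bounds the metric entropy of the root densities at radius $\eta$ by $C\eta^{-1/(\alpha-1)}$, whatever the value of $d$. This is the entropy of a univariate class for which Nussbaum's theorem holds.

## 3 Linear least squares and model identification

The approximation of Wang and Leng (2007) is linear and is centered at a preliminary estimate. To formulate its analogue, put

$$\gamma=\min(\alpha-1,1),\qquad\varepsilon=n^{-1/2}\log^2n,\qquad\delta=\varepsilon^{2\gamma/(2\gamma+1)},$$

$$\Theta_n(\beta_0)=\{\beta\in\Theta:\|b-b_0\|_\infty\le\varepsilon,\ \|\dot b-\dot b_0\|_\infty\le\delta\}.$$

For $\alpha>3/2$, half of the sample suffices to find such a neighborhood that contains the true parameter with probability tending to one (Lemma 1). Let $\mathcal L_n(\beta_0)$ be the linear Gaussian shift on $L^2(\Pi\otimes d\tau)$ with mean

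$$\mu_\beta(x,\tau)=-\sqrt n\,\frac{\partial}{\partial\tau}\left[\frac{x'\{\beta(\tau)-\beta_0(\tau)\}}{x'\dot\beta_0(\tau)}\right].\tag{3}$$

Apart from the factor $\sqrt n$, this is the score found by Chen et al. (2017).

**Theorem 3.** *Assume C1–C3, and restrict all experiments to $\Theta_n(\beta_0)$.*

*(i) If $\alpha>2$, then $\sup_{\beta_0\in\Theta}\mathcal D(\mathcal E_n,\mathcal L_n(\beta_0))\to0$.*

*(ii) If $1<\alpha\le2$ and $b_0=0$, then $\mathcal E_n$ is not asymptotically equivalent to any sequence of linear Gaussian shifts.*

We now return to the true model $S_T(\beta)=\{j\ge2:\beta^{(j)}\not\equiv0\text{ on }\Delta\}$.

**Corollary 2.** *Assume C1–C3 with $\alpha>\alpha_d$.*

*(i) For every sequence of selectors $\hat S_n$ in one of $\mathcal E_n$ and $\mathcal W_n$, there are randomized selectors $\tilde S_n$ in the other such that*

$$\sup_{\beta\in\Theta}\max_S|\Pr\nolimits_\beta(\hat S_n=S)-\Pr\nolimits_\beta(\tilde S_n=S)|\to0.$$

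*(ii) Let $\pi_n$ be any priors on $\Theta$. The largest average probability of identifying $S_T$ in $\mathcal E_n$ differs by $o(1)$ from that of the selector in $\mathcal W_n$ which minimizes*

$$-2\log\int_{\{S_T(\beta)=S\}}\exp\{-\mathrm{RSS}(\beta)/2\}\,d\pi_n(\beta).$$

Part (ii) identifies the best attainable performance with that of an exact Bayes criterion for least squares. Both parts cover effects that shrink with $n$, including those for which no selector is consistent.

## 4 Examples

If $Z$ has finite support, then $d=0$. If $Z$ has a density on a cube that is bounded above and away from zero, then $d=p-1$. Adding independent categorical covariates does not change $d$. Neither does adding Lipschitz functions of the existing covariates, such as powers, interactions or spline bases. Table 1 evaluates Theorems 1 and 2 for these designs.

**Table 1.** Thresholds, and distances to the best Gaussian shift at $\alpha=2$ with logarithms omitted.

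| $d$ | $\alpha_d$ | Lower bound | Upper bound |
|---|---|---|---|
| 0 | 3/2 | $n^{-1/2}$ | $n^{-1/6}$ |
| 1 | 5/3 | $n^{-1/4}$ | $n^{-1/6}$ |
| 2 | 7/4 | $n^{-1/6}$ | $n^{-1/6}$ |
| 3 | 9/5 | $n^{-1/8}$ | $n^{-1/8}$ |
| 8 | 19/10 | $n^{-1/18}$ | $n^{-1/18}$ |

With constant slopes, (1) is the ordinary linear model with independent errors whose density is unknown on a central range and has smoothness $\alpha-1$. Upper bounds pass to submodels, and Theorem 2 holds in this submodel. Hence this linear model has an equivalent Gaussian shift exactly when the smoothness of the error density exceeds $(d+1)/(d+2)$.

## 5 Concluding remarks

Under C1–C3, varying coefficient quantile regression is asymptotically a least squares problem exactly when $\alpha>2-1/(d+2)$. A Lipschitz first derivative is enough in every dimension, although the accuracy then deteriorates with $d$. Linearity requires strictly more smoothness.

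The kernels in Theorem 1 are obtained by an existence argument and do not provide an algorithm. Theorem 2 concerns all decision problems together, and it does not say that a particular selector fails below the threshold. For $d<2$ our bounds match only up to $\alpha=2\alpha_d-3/2$. We have not treated growing $p$ or unspecified tails.

## 6 Appendix

Constants $c,C$ depend only on the quantities in C1–C3 unless stated otherwise, and $n$ is large. We write $A\lesssim B$ for $A\le C(\log n)^CB$.

All experiments below are dominated and have Polish sample spaces. For these, $\mathcal D$ equals the largest difference between Bayes risks over finitely supported priors, finite action sets and losses in $[0,1]$ (Le Cam, 1986, Chapter 2). A Bayes risk has the form $E\min_a\sum_\beta\pi_\beta\,\ell(a,\beta)L_\beta$, where the $L_\beta$ are likelihood ratios. Consequently $\mathcal D\le\eta$ if, for every finitely supported prior $\pi$, the likelihood ratios of the two experiments can be coupled so that

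$$\sum_\beta\pi_\beta E|L_\beta-\tilde L_\beta|\le\eta.\tag{4}$$

By C2,

$$|\log g(t+s)-\log g(t)-s\sigma(t)|\le Cs^2.\tag{5}$$

Hence $g(t)e^{s\sigma(t)}\le e^{Cs^2}g(t+s)$. Integration over $t$ gives $\int ge^{s\sigma}\le e^{Cs^2}$. Integration over $s\in[0,1]$ or $s\in[-1,0]$ shows that $g$ is bounded. Thus $ge^{A|\sigma|}$ is bounded and integrable for each $A>0$.

### Two lemmas

**Lemma 1.** *Let $\alpha>3/2$ and $\lfloor n/2\rfloor\le k\le n$. In each of $\mathcal E_k$ and $\mathcal W_k$ there is an estimator $\hat\beta$, taking finitely many values in $\Theta$, such that $\sup_\beta\Pr_\beta\{\beta\notin\Theta_n(\hat\beta)\}\le C/n$.*

*Proof.* We take $k=n$, since other values only change constants.

**Step 1: entropy.** Let $\nu$ be the product of $\Pi$ and the probability density proportional to $ge^{A|\sigma|}$, and let $p_\beta=dP_\beta/d\nu$. We have $f_\beta(y\mid x)=g(t)/x'\dot\theta(t)$, where $x'\theta(t)=y$. Here $|t-y|\le C$, and $t$ changes by at most $C\|b-\tilde b\|_\infty$ when $b$ is replaced by $\tilde b$. For a large fixed $A$, (5) gives $p_\beta\le C$ and, with $h=\tilde b-b$,

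$$\|\sqrt{p_\beta}-\sqrt{p_{\tilde\beta}}\|_\infty\le C(\|h\|_\infty^\gamma+\|\dot h\|_\infty)\le C\|h\|_\infty^{\gamma/(1+\gamma)}.$$

The last step follows by optimizing $w>0$ in

$$|\dot h(t)|\le|h(t+w)-h(t)|/w+Cw^\gamma.\tag{6}$$

A ball of $C^{1+\gamma}(I)$ has supremum norm entropy at most $C\eta^{-1/(1+\gamma)}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Therefore $\{\sqrt{p_\beta}\}$ has entropy at most $C\eta^{-1/\gamma}$. Choose a finite set $\Theta^\circ\subset\Theta$ whose root densities form a $1/n$-net. Let $\beta^\circ$ be the net point for the true $\beta$.

**Step 2: moments.** Let $\Phi$ consist of the functions $x^{(j)}1\{y\le x'v\}$, for $j\le p$ and $v\in\mathbb R^p$, and their pairwise differences. Half-spaces form a VC class, so $\Phi$ has a $1/n$-net $\Phi^\circ$ in $L^2(\nu)$ of size at most $n^C$. Put $\varepsilon_0=n^{-1/2}\log n$. We construct $\hat\beta\in\Theta^\circ$ such that, with probability at least $1-C/n$,

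$$|(P_{\hat\beta}-P_\beta)\phi|\le C\varepsilon_0(\|\phi\|_\nu+n^{-1/2}),\qquad\phi\in\Phi.\tag{7}$$

It suffices to prove this for $\phi\in\Phi^\circ$ and with $\beta^\circ$ in place of $\beta$.

In $\mathcal E_n$, Bernstein's inequality and a union bound give this inequality with the empirical measure $\mathbb P_n$ in place of $P_{\hat\beta}$. We may therefore let $\hat\beta$ minimize $\max_{\phi\in\Phi^\circ}|(\mathbb P_n-P_{\hat\beta})\phi|/(\|\phi\|_\nu+n^{-1/2})$.

Represent $\mathcal W_n$ on $L^2(\nu)$, where its mean is $2\sqrt{np_\beta}$. Because $\gamma>1/2$, Dudley's entropy bound gives $E\max_{\beta_1\in\Theta^\circ}|B(\phi\sqrt{p_{\beta_1}})|\le C\|\phi\|_\nu$. By Gaussian concentration, with probability at least $1-C/n$ this maximum is at most $\|\phi\|_\nu\log n$ for all $\phi\in\Phi^\circ$. Let $\hat\beta$ minimize

$$\max_{0\ne\phi\in\Phi^\circ,\ \beta_1\in\Theta^\circ}\big|W(\phi\sqrt{p_{\beta_1}})-2\sqrt n\langle\sqrt{p_{\hat\beta}},\phi\sqrt{p_{\beta_1}}\rangle_\nu\big|\big/\|\phi\|_\nu.$$

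Comparison with $\beta^\circ$ gives $|\langle\sqrt{p_{\hat\beta}}-\sqrt{p_{\beta^\circ}},\phi\sqrt{p_{\beta_1}}\rangle_\nu|\le C\varepsilon_0\|\phi\|_\nu$. Adding the cases $\beta_1=\hat\beta$ and $\beta_1=\beta^\circ$ proves (7).

**Step 3: coefficients.** Let $h=\hat b-b$ and $e(t)=(P_{\hat\beta}-P_\beta)[x1\{y\le x'\theta(t)\}]$. Since $x'\hat\theta(t)$ and $x'\theta(t)$ are quantiles of the same level, $e(t)=-H(t)h(t)$, where

$$H(t)=E\Big[XX'\int_0^1f_{\hat\beta}(X'\theta(t)+vX'h(t)\mid X)\,dv\Big].$$

Within distance one of $I$, the matrix $H$ is uniformly positive definite and $\gamma$-Hölder. Hence (7) and C3(ii) give $\|h\|_\infty\le C\varepsilon_0$.

The slab between $x'\theta(t)$ and $x'\theta(t+w)$ has $\nu$-measure at most $Cw$. For $t\in I$ and $1/n\le w\le1$, (7) therefore gives

$$|h(t+w)-h(t)|\le C\varepsilon_0(\sqrt w+w^\gamma)\le C\varepsilon_0\sqrt w.$$

Taking $w=\varepsilon_0^{2/(2\gamma+1)}$ in (6) yields $\|\dot h\|_\infty\le C\varepsilon_0^{2\gamma/(2\gamma+1)}$. Since $\varepsilon_0=o(\varepsilon)$, the lemma follows. ∎

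The next lemma follows the method of Zhai (2018), with an interpolation inequality in place of a bound on the dimension.

**Lemma 2.** *Let $f_1,\dots,f_J$ be bounded functions with $Pf_j=0$, let $(\pi_j)$ be probability weights, and let $m\ge1$ be an integer. Suppose that every $f$ in the absolutely convex hull of the $f_j$ satisfies*

$$\|f\|_\infty^2\le A\|f\|_{L^2(P)}+A^2/m.\tag{8}$$

*Then a sample $V_1,\dots,V_m$ from $P$ can be coupled with a centered Gaussian vector $(\mathbb G_j)$ of covariance $(Pf_jf_l)$ so that, for a universal constant $C$,*

$$\sum_j\pi_jE\Big\{\sum_{i\le m}f_j(V_i)-\sqrt m\,\mathbb G_j\Big\}^2\le CA^2\log^3(2m).$$

*Proof.* By scaling, take $A=1$. Let $\xi=(\sqrt{\pi_j}f_j(V_1))_j$ have covariance $\Sigma$. By (8) and the Cauchy–Schwarz inequality,

$$(v'\xi)^2\le|v|(v'\Sigma v)^{1/2}+|v|^2/m,\qquad v\in\mathbb R^J.$$

In particular $|\xi|^2\le\|\Sigma\|^{1/2}+1$, so that $\|\Sigma\|\le4$ and $|\xi|^2\le3$. Let $E_\lambda$ project on the eigenvectors of $\Sigma$ with eigenvalue above $\lambda$. For $\lambda\ge m^{-2}$, the same inequality gives

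$$|\xi-E_\lambda\xi|^2\le2\lambda^{1/2},\qquad|\Sigma^{-1/2}E_\lambda\xi|^2\le2\lambda^{-1/2}.\tag{9}$$

**Step 1: one summand.** Let $\psi\in\mathbb R^k$ have mean zero, identity covariance and $|\psi|^2\le\Lambda$, so that $k\le\Lambda$. Let $\rho\le\min(1/2,1/\Lambda)$, and let $N$ be an independent standard normal vector. By Mehler's formula, the $\chi^2$ divergence of $\sqrt\rho\,\psi+\sqrt{1-\rho}\,N$ from $N$ is $Ee^{Q_1+Q_2}-1$. Here, for an independent copy $\tilde\psi$,

$$Q_1=\frac{\rho\psi'\tilde\psi}{1-\rho^2},\qquad Q_2=-\frac{\rho^2(|\psi|^2+|\tilde\psi|^2)}{2(1-\rho^2)}-\frac k2\log(1-\rho^2).$$

We have $|Q_1|\le C\rho\Lambda\le C$, $|Q_2|\le C\rho^2\Lambda$ and $EQ_1=EQ_1Q_2=0$. Also,

$$EQ_1^2=k\rho^2+O(k\rho^4),\qquad EQ_2=-k\rho^2/2+O(k\rho^4).$$

The terms of order $k\rho^2$ cancel in the second order expansion of the exponential, and $E|Q_1|^3\le C\rho^3\Lambda k$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is thus at most $C\rho^3\Lambda^2$.

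**Step 2: doubling.** Let $S_j$ be a sum of $j$ independent copies of $\xi$, and let $\Gamma_j\sim N(0,j\Sigma)$. Summands are always independent. Write $W_2$ for the quadratic Wasserstein distance, which does not increase when a common independent summand is added.

Fix $1\le s<m$, and put $s^+=\min(2s,m)$ and $\lambda_s=4/s^2$. For $s\le j<s^+$, let $\mathrm{KL}(\lambda)$ be the divergence of $E_\lambda(\Gamma_j+\xi)$ from $E_\lambda\Gamma_{j+1}$. Step 1 with $\rho=1/(j+1)$, together with (9), gives $\mathrm{KL}(\lambda)\le Cs^{-3}/\lambda$ for $\lambda\ge\lambda_s$.

We use the coordinatewise form of the inequality of Talagrand (1996), stated as display (2) in Zhai (2018). For a centered Gaussian target with independent coordinates of variances $v_1\ge v_2\ge\cdots$, it reads $W_2^2\le2\sum_kv_k(\mathrm{KL}_k-\mathrm{KL}_{k-1})$, where $\mathrm{KL}_k$ is the divergence of the first $k$ coordinates. Summation by parts gives

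$$W_2^2\{E_{\lambda_s}(\Gamma_j+\xi),E_{\lambda_s}\Gamma_{j+1}\}\le2(j+1)\int_0^4\mathrm{KL}(\lambda\vee\lambda_s)\,d\lambda\le Cs^{-2}\log(2s).$$

By (9), the components of $\Gamma_s+S_{s^+-s}$ and of $\Gamma_{s^+}$ removed by $E_{\lambda_s}$ have second moment at most $8$. Replacing the summands one at a time, we obtain

$$W_2(\Gamma_s+S_{s^+-s},\Gamma_{s^+})\le C\log^{1/2}(2s).$$

Start from $W_2(S_1,\Gamma_1)\le C$ and sum over $s=1,2,4,\dots$. This gives $W_2(S_m,\Gamma_m)\le C\log^{3/2}(2m)$, which is the assertion. ∎

### Proof of Theorem 1

Put $r_n^2=n\delta^4+n^{-2\kappa}$. It suffices to show that $\mathcal D(\mathcal E_n,\mathcal W_n)\lesssim r_n$. In Steps 1–4 we fix $\beta_0$ and restrict $\beta$ to $\Theta_n(\beta_0)$. All bounds are uniform in $\beta_0$.

**Step 1: local expansion.** Use the coordinates $(x,u)$ given by $y=x'\theta_0(t)$ and $u=G(t)$. Then $P_{\beta_0}$ becomes $P=\Pi\otimes\mathrm{Unif}(0,1)$. We regard functions of $t$ also as functions of $u$. Define $\zeta$, $q$ and $D$, all functions of $(x,t)$, by

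$$x'\theta(t+\zeta)=x'\theta_0(t),\qquad q=x'\dot\theta_0(t),\qquad D=\dot\theta(t+\zeta)-\dot\theta_0(t).$$

Condition C3(iii) extends to the convex hull of $\mathcal X$. There $|\zeta|\le C\varepsilon$, and implicit differentiation gives

$$|\partial_t\zeta|\le C,\qquad|\nabla_x\zeta|\le C|\theta(t+\zeta)-\theta_0(t)|\le C\varepsilon.$$

Also $|D|\le C(\delta+\varepsilon^\gamma)\le C\delta$. Outside a fixed compact interval of $t$, we have $D=0$, $q=1$ and $\partial_t\zeta=0$. It follows that $\zeta$ is Lipschitz and $D$ is $\gamma$-Hölder, with bounded constants, for the metric $|u-\tilde u|+\varepsilon|x-\tilde x|$. Likewise $q$ is $\gamma$-Hölder in $u$.

The density of $P_\beta$ with respect to $P$ is $\{g(t+\zeta)/g(t)\}/(1+x'D/q)$. By (5),

$$\psi_\beta:=2\big(\sqrt{dP_\beta/dP}-1\big)=\sigma(t)\zeta-x'D/q+O(\delta^2e^{|\sigma(t)|}).\tag{10}$$

After subtraction of a known mean, $\mathcal W_n$ is the Gaussian shift on $L^2(P)$ with mean $\sqrt n\,\psi_\beta$.

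Let $\bar\sigma(u)$ be $\sigma\circ G^{-1}$ evaluated at the point of $[n^{-1/2},1-n^{-1/2}]$ nearest to $u$. By C2, the derivative of $\sigma\circ G^{-1}$ is at most $C/\{u(1-u)\}$ in absolute value. So $|\bar\sigma|\le C\log n$, its Lipschitz constant is at most $C\sqrt n$, and $\int_0^1(\sigma\circ G^{-1}-\bar\sigma)^2\le Cn^{-1/2}$. Set $\phi_\beta=\bar\sigma\zeta-x'D/q$. Since $n\delta^4\ge n^{-1/3}$,

$$\|\phi_\beta\|_\infty\le C\delta,\qquad n\|\psi_\beta-\phi_\beta\|_{L^2(P)}^2\le C(n\delta^4+\sqrt n\,\varepsilon^2)\lesssim r_n^2.\tag{11}$$

**Step 2: an interpolation inequality.** Divide the range of $u$ into $M=\lceil n\delta^2\log^2n\rceil$ equal intervals, and put $m=n/M$. Then

$$M\le\sqrt n,\qquad M^{-\gamma}\le\delta,\qquad m\delta^2\log^2n\le1.$$

Call the product of $\mathcal X$ and the $k$th interval a block. Let $P_k$ be $P$ conditioned on this block, with $L^2$ norm $\|\cdot\|_k$. Let $f$ belong to the absolutely convex hull of the functions $\phi_\beta-P_k\phi_\beta$ on the block, and fix a point $(x_0,u_0)$ in it. There is a vector $a\in\mathbb R^p$ such that

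$$\Big|f(x,u)-\frac{x'a}{q(x,u_0)}\Big|\lesssim\big(|u-u_0|+n^{-1/2}|x-x_0|\big)^\gamma.\tag{12}$$

For a single $\phi_\beta-P_k\phi_\beta$, this follows from Step 1 by freezing $\bar\sigma\zeta$ and $D$ at $(x_0,u_0)$. Constants have the required form because $q(\cdot,u_0)$ is linear. Absolutely convex combinations preserve (12).

Take $v\in[1/n,1/M]$ and put $T=(Mv)^{-1/2}\|f\|_k$. On any subset of the block with $P$-measure at least $cv$, the root mean square of $f$ is at most $CT$.

If $v\ge n^{-1/2}$, average (12) over $\mathcal X\times J$, where $J\ni u_0$ is a subinterval of length $v$. By C1(i), $|a|\lesssim T+v^\gamma$, and so

$$|f(x_0,u_0)|\lesssim T+v^\gamma.$$

If $v<n^{-1/2}$, the same argument with $|J|=n^{-1/2}$ gives $|a|\lesssim T+n^{-\gamma/2}$. Put $\rho=(\sqrt n\,v)^{1/(d+1)}<1$. Consider the cell on which $|x-x_0|\le\rho$ and $u$ lies in a subinterval of length $\rho/\sqrt n$ containing $u_0$. By C1(ii), its measure is at least $cv$. On this cell, (12) gives $|f-f(x_0,u_0)|\lesssim|a|\rho+(\rho/\sqrt n)^\gamma$. Hence

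$$|f(x_0,u_0)|\lesssim T+(\rho/\sqrt n)^\gamma.$$

In both cases let $\omega(v)$ denote the term added to $T$. On each of the two ranges, $\omega(v)^2/v$ is a power of $v$. Evaluating it at the endpoints gives

$$\omega(v)^2/v\le M^{1-2\gamma}+n^{1-\gamma(d+2)/(d+1)}\le M\delta^2+n^{-2\kappa}.$$

Put $A_0^2=C\delta^2+n^{-2\kappa}/M$, with $C\ge1$ so large that $\|f\|_k\le A_0$. We have shown that, on the block,

$$\|f\|_\infty^2\lesssim\|f\|_k^2/(Mv)+A_0^2Mv.$$

Choose $Mv=\max(1/m,\|f\|_k/A_0)$. Then (8) holds on every block with a constant $A$ such that $\delta\le A\lesssim A_0$. In particular, $MA^2\lesssim r_n^2$.

**Step 3: coupling the likelihoods.** Let $\bar n$ be either of $n_\pm=n\pm\sqrt n\log n$, and put $\bar m=\bar n/M$. We compare the Poisson process of intensity $\bar ne^{\phi_\beta}P$ with the Gaussian shift of mean $\sqrt{\bar n}\,\phi_\beta$. Their likelihood ratios with respect to $\phi=0$ factor over the blocks. On block $k$ they are

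$$L=\exp\Big\{\sum_{i\le N_k}\phi_\beta(V_i)-\bar mP_k(e^{\phi_\beta}-1)\Big\},\qquad\tilde L=\exp\Big\{\sqrt{\bar m}\,B_k(\phi_\beta)-\frac{\bar m}2P_k\phi_\beta^2\Big\}.$$

Here $N_k$ is Poisson with mean $\bar m$, the $V_i$ have law $P_k$, and $B_k$ is white noise on $L^2(P_k)$.

Fix a finitely supported prior $\pi$. Rio (2009) showed that a centered sum of i.i.d. real variables is within bounded $W_2$ distance of the normal law with the same variance. The bound depends only on the second and fourth moments of one summand. Writing $N_k$ as a sum of $\lceil\bar m\rceil$ Poisson variables, we couple it with a standard normal $Z_k$ so that $E(N_k-\bar m-\sqrt{\bar m}Z_k)^2\le C$.

Given $(N_k,Z_k)$, apply Lemma 2 to the functions $\phi_\beta-P_k\phi_\beta$, with sample size $N_k$ and constant $A\max\{1,(N_k/m)^{1/2}\}$. If $N_k=0$, draw the Gaussian vector independently. The conditional law of $(\mathbb G_\beta)$ is always the same, so this vector is independent of $(N_k,Z_k)$. We may therefore set $B_k(\phi_\beta)=\mathbb G_\beta+Z_kP_k\phi_\beta$. Then

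$$\begin{aligned}\log L-\log\tilde L={}&\Big\{\sum_{i\le N_k}(\phi_\beta-P_k\phi_\beta)(V_i)-\sqrt{N_k}\,\mathbb G_\beta\Big\}+(\sqrt{N_k}-\sqrt{\bar m})\mathbb G_\beta\\&+(N_k-\bar m-\sqrt{\bar m}Z_k)P_k\phi_\beta+O(m\delta^3).\end{aligned}$$

Since $E(\sqrt{N_k}-\sqrt{\bar m})^2\le1$ and $m\delta^3\le\delta$, we get $\sum_\beta\pi_\beta E(\log L-\log\tilde L)^2\lesssim A^2$.

For $l=1+\log n$, both $EL^l$ and $E\tilde L^l$ are at most $\exp(Cml^2\delta^2)\le C$. Thus $EL1\{L>e\}\le C/n$, and similarly for $\tilde L$. Moreover,

$$(\sqrt L-\sqrt{\tilde L})^2\le(\log L-\log\tilde L)^2+L1\{L>e\}+\tilde L1\{\tilde L>e\}.$$

The prior average of the expected left side is therefore $\lesssim A^2$.

Construct the blocks independently. For products of independent pairs of nonnegative variables with mean one, the quantity $E(\sqrt L-\sqrt{\tilde L})^2$ is subadditive. By the Cauchy–Schwarz inequality, (4) holds for the full likelihood ratios with $\eta\lesssim\sqrt MA\lesssim r_n$.

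**Step 4: fixed sample size.** The squared Hellinger distance between two Poisson processes is at most the squared $L^2$ distance between their root intensities. By (11), replacing the intensity $\bar ne^{\phi_\beta}P$ by $\bar nP_\beta$ costs $\lesssim r_n$. Replacing the Gaussian mean $\sqrt{\bar n}\,\phi_\beta$ by $\sqrt n\,\psi_\beta$ costs $\lesssim\delta+r_n\lesssim r_n$. Both Poisson experiments with intensities $n_\pm P_\beta$ are thus within distance $\lesssim r_n$ of $\mathcal W_n$.

We now compare sample sizes, in the spirit of Low and Zhou (2007). Except with probability $C/n$, the larger process has at least $n$ points and the smaller has at most $n$. By discarding points we pass from the larger process to $\mathcal E_n$, and from $\mathcal E_n$ to the smaller process. Hence

$$\mathcal D(\mathcal E_n,\mathcal W_n)\lesssim r_n\quad\text{on }\Theta_n(\beta_0),\text{ uniformly in }\beta_0.\tag{13}$$

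**Step 5: globalization.** Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Following Nussbaum (1996), consider

$$\mathcal E_{n_1}\otimes\mathcal E_{n_2},\qquad\mathcal E_{n_1}\otimes\mathcal W_{n_2},\qquad\mathcal W_{n_1}\otimes\mathcal W_{n_2}.$$

Consecutive experiments share one factor. Compute the estimator $\hat\beta$ of Lemma 1 from that factor, and apply to the other factor the kernel given by (13) with center $\hat\beta$. Since $\Theta_n(\hat\beta)\subset\Theta_{n_j}(\hat\beta)$, the error in either direction is $\lesssim r_n+1/n$, uniformly over $\Theta$. The first experiment is $\mathcal E_n$, and the last is equivalent to $\mathcal W_n$ by sufficiency. ∎

### Proof of Theorem 2

Put

$$K_1=\lceil n^{1/(2d+2)}\rceil,\qquad K=\lceil\sqrt n\rceil K_1,\qquad a=a_0\min(n^{-1/2},K^{-\gamma}),\qquad\lambda=a\sqrt n,$$

where $a_0>0$ is a small constant. Then $KK_1^d\ge n$, and $\lambda$ is of order $\min(1,n^{-\kappa})$. Suppose that the theorem fails. Along a subsequence there are then Gaussian shifts $\mathcal F_n=(Q_\beta)$ with $\mathcal D(\mathcal E_n,\mathcal F_n)=o(\lambda)$. Write $P_0$ and $Q_0$ for the laws at $b=0$.

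**Step 1: a finite submodel.** Fix a smooth nonzero function $\chi$ supported in $I$, with $0\le\chi\le1$. Let $\Xi$ be the set of frequencies $\xi=(\omega,k')'\in\mathbb Z\times\mathbb Z^{p-1}$ with $|\omega|<K$ and $|k|_\infty<K_1$. Fix $R>1$. For $\xi\in\Xi$ with $|\omega|\ge K/R$, define

$$r(y)=\chi(y)\{\cos(\omega y)-c_\omega\},$$

where $c_\omega$ is chosen so that $\int gr=0$. By the Riemann–Lebesgue lemma, $c_\omega\to0$ uniformly over these frequencies.

Let $\beta^0$ and $\beta^1$ describe the linear models in which $Y+k'Z/\omega$ is independent of $Z$ and has density $g$ and $g(1+ar)$, respectively. Include also the pairs obtained with the sine in place of the cosine.

These parameters belong to $\Theta$. Their slopes are constants of size $O(R/\sqrt n)$. If $F$ is the distribution function of $g(1+ar)$, then $F=G$ outside $I$. The intercept $\theta_1=F^{-1}\circ G$ satisfies

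$$|\theta_1(t)-t|\le Ca,\qquad\dot\theta_1(t)=\frac{g(t)}{g(\theta_1(t))\{1+ar(\theta_1(t))\}}.$$

Hence $|\dot\theta_1-1|\le Ca$ and $|\ddot\theta_1|\le Ca|\omega|$, and interpolation gives

$$\|\theta_1(t)-t\|_{C^\alpha}\le Ca|\omega|^\gamma.\tag{14}$$

The right side is at most $Ca_0$. So C3 holds for large $n$ if $a_0$ is small, and $a_0$ does not depend on $R$. We restrict both experiments to this finite family together with $b=0$. Constants in Steps 2 and 3 may depend on $R$.

**Step 2: a small distance forces a coupling.** Choose a kernel $\mathcal K$ with $\sup_\beta\|\mathcal KP_\beta^n-Q_\beta\|_{TV}=o(\lambda)$. Draw the sample from $P_0^n$, and apply $\mathcal K$ to obtain $W^*$. On the same probability space construct $W\sim Q_0$ with $\Pr(W\ne W^*)\to0$.

Take any sequence of pairs $(\beta^0,\beta^1)$ from Step 1. Let $L^j=dP_{\beta^j}^n/dP_0^n$, and let $\tilde L^j=dQ_{\beta^j}/dQ_0$, evaluated at $W$. Put

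$$T=\lambda^{-1}\log(L^1/L^0),\qquad\tilde T=\lambda^{-1}\log(\tilde L^1/\tilde L^0).$$

Let $U$ be either $L^0$ or $(L^1-L^0)/\lambda$, and let $\tilde U$ be its Gaussian counterpart.

We first check that $U$ and $\tilde U$ have bounded fourth moments. By (5), each fixed positive moment of $L^0$ is bounded. Under $\beta^0$, the variable $T$ is a sum of $n$ independent terms bounded by $Cn^{-1/2}$, and its mean is $O(\lambda)$ because $\int gr=0$. Its exponential moments under $\beta^0$ are therefore bounded. Since $(L^1-L^0)/\lambda=L^0(e^{\lambda T}-1)/\lambda$, a change of measure and the Cauchy–Schwarz inequality give $EU^4\le C$.

It follows that $\|P^n_{\beta^j}-P_0^n\|_{TV}$ stays away from one and that $\|P^n_{\beta^1}-P^n_{\beta^0}\|_{TV}\le C\lambda$. The same then holds in $\mathcal F_n$. Its means thus satisfy $\|\mu_{\beta^j}-\mu_0\|\le C$ and $\|\mu_{\beta^1}-\mu_{\beta^0}\|\le C\lambda$, which gives $E\tilde U^4\le C$.

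The variable $\bar U=E(U\mid W^*)$ is the density of the signed measure $\mathcal K(U\cdot P_0^n)$ with respect to $\mathcal KP_0^n$. These two measures differ by $o(1)$ in total variation from $\tilde U\cdot Q_0$ and $Q_0$, respectively. For each fixed $M_0$, it follows that

$$E[\{\bar U-\tilde U(W^*)\}1\{W^*\in A\}]\to0\quad\text{uniformly over }A\subset\{|\tilde U|\le M_0\}.$$

Hence $\bar U-\tilde U\to0$ in probability, and in $L^2$ by the moment bounds. In particular,

$$E\tilde U^2=E\bar U^2+o(1)\le EU^2+o(1).$$

The same argument with a kernel in the opposite direction gives $EU^2\le E\tilde U^2+o(1)$. Therefore $E(U-\bar U)^2=EU^2-E\bar U^2\to0$, and so $U-\tilde U\to0$ in probability.

The variables $\log\tilde L^0$ and $\log\tilde L^1$ are tight. Taking the ratio of the two choices of $U$ gives $L^1/L^0-\tilde L^1/\tilde L^0=o_p(\lambda)$. Consequently,

$$T-\tilde T\to0\quad\text{in probability}.\tag{15}$$

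**Step 3: Fourier coefficients.** Write $V_j=(Y_j,Z_j')'$ and

$$S_\xi=n^{-1/2}\sum_{j=1}^n\big[\chi(Y_j)e^{i\xi'V_j}-E\{\chi(Y_j)e^{i\xi'V_j}\}\big].$$

Uniformly in the observation,

$$a^{-1}\log\{1+ar(Y_j+k'Z_j/\omega)\}=\chi(Y_j)\cos(\xi'V_j)+o(1).$$

Thus $T-ET-\operatorname{Re}S_\xi\to0$ in $L^2$. The sine pair gives the imaginary part in the same way.

Let the real and imaginary parts of $\Gamma_\xi$ be the variables $\tilde T-ET$ for these two pairs. They are affine in $W$, so the family $(\Gamma_\xi)$ is jointly Gaussian. By (15), $S_\xi-\Gamma_\xi\to0$ in probability. The fourth moments of $S_\xi$ are bounded, and so are those of the tight Gaussian sequence $\Gamma_\xi$. Since the sequence of frequencies was arbitrary,

$$\max_{\xi\in\Xi,\ |\omega|\ge K/R}E|S_\xi-\Gamma_\xi|^2\to0.\tag{16}$$

Set $\Gamma_\xi=0$ at the remaining frequencies, which form a fraction $1/R+o(1)$ of $\Xi$.

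**Step 4: positivity.** Let $w_\xi=(1-|\omega|/K)\prod_l(1-|k_l|/K_1)$. The product Fejér kernel $H(v)=\sum_{\xi\in\Xi}w_\xi e^{i\xi'v}$ is nonnegative. Write $\operatorname{av}$ for the average over $v\in[0,2\pi]^p$, so that $\operatorname{av}H=1$. Let $\bar H(v)=E\{\chi(Y_1)H(V_1-v)\}$. Then

$$\operatorname{av}\bar H\le1,\qquad\sup_v\bar H(v)\le CK_1^{p-1-d}.\tag{17}$$

To see the second bound, note that $Y$ and $Z$ are independent under $P_0$. The factor involving $Y$ is bounded because $\chi g$ is bounded and has compact support. For the other factor, cover the support of $Z$ by a grid of cubes of side $1/K_1$. Each cube has probability at most $CK_1^{-d}$ by C1(ii). The univariate Fejér kernel of order $K_1$ is at most $CK_1/\{1+K_1\operatorname{dist}(\cdot,2\pi\mathbb Z)\}^2$. So the suprema of the product kernel over the cubes sum to at most $CK_1^{p-1}$, which proves (17).

Define

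$$\mathbb S(v)=|\Xi|^{-1/2}\sum_\xi w_\xi S_\xi e^{-i\xi'v}=(n|\Xi|)^{-1/2}\sum_{j=1}^n\{\chi(Y_j)H(V_j-v)-\bar H(v)\}.$$

This variable is real and centered. Because $\chi$ and $H$ are nonnegative,

$$\mathbb S(v)\ge-A(v),\qquad A(v)=(n/|\Xi|)^{1/2}\bar H(v).$$

By (17), $\operatorname{av}A^2\le Cn/(KK_1^d)\le C_0$. We also have $\operatorname{Var}\chi(Y_1)\le E|S_\xi|^2\le1$. Parseval's identity therefore gives $\operatorname{av}E\mathbb S^2\ge c_0>0$. The constants $C_0$ and $c_0$ do not depend on $R$.

Let $\mathbb G(v)$ be the real part of the Fourier sum with $\Gamma_\xi$ in place of $S_\xi$. It is a normal variable. By Parseval's identity and (16), $\operatorname{av}E(\mathbb S-\mathbb G)^2\le2/R$ for large $n$. Comparing averages, we find a point $v$ at which

$$s^2:=E\mathbb S(v)^2>\frac{c_0}{4C_0}A(v)^2+\frac{c_0R}8E\{\mathbb S(v)-\mathbb G(v)\}^2.$$

Then $\mathbb S(v)/s$ has mean zero and variance one, and it is bounded below by $-A_*$, where $A_*=2(C_0/c_0)^{1/2}$. Its squared $L^2$ distance from the normal variable $\mathbb G(v)/s$ is at most $8/(c_0R)$. Hence

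$$E\{-A_*-\mathbb G(v)/s\}_+^2\le8/(c_0R).$$

The mean and standard deviation of $\mathbb G(v)/s$ are within $\{8/(c_0R)\}^{1/2}$ of $0$ and $1$. As $R\to\infty$, the left side thus tends to $E\{-A_*-N(0,1)\}_+^2>0$, while the right side tends to zero. This is a contradiction for a large fixed $R$. Only parameters with constant slopes were used. ∎

### Proof of Corollary 1

Part (i) follows from Theorems 1 and 2, since $\kappa>0$ exactly when $\alpha>\alpha_d$, and $\alpha_d\ge3/2$. For part (ii), the inequality $\kappa\le(2\alpha-3)/(4\alpha-2)$ is equivalent to $\alpha\le2\alpha_d-3/2$. This holds for all $\alpha\le2$ when $d\ge2$. ∎

### Proof of Theorem 3

**Part I ($\alpha>2$).** We may assume $\alpha\le3$. The bound (13) holds with $\gamma=1$. It remains to show that $\sqrt n\,\psi_\beta$ differs from (3) by $o(1)$ in $L^2(P)$, uniformly.

Let $h=b-b_0$. Interpolation gives $\|\ddot h\|_\infty\le C\varepsilon^{(\alpha-2)/\alpha}$. From the definitions of $\zeta$ and $D$,

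$$\zeta=-x'h/q+O(\varepsilon\delta),\qquad D=\dot h+\ddot\theta_0\zeta+O(\varepsilon\|\ddot h\|_\infty+\varepsilon^{\alpha-1}).$$

These remainders are $o(n^{-1/2})$, and so is $\delta^2=\varepsilon^{4/3}$. By (10), up to $o(n^{-1/2})$ in $L^2(P)$,

$$\psi_\beta=-\frac{\sigma\,x'h}q-\frac{x'\dot h}q+\frac{(x'\ddot\theta_0)(x'h)}{q^2}=-\frac1g\frac\partial{\partial t}\Big(\frac{g\,x'h}q\Big).$$

Since $d\tau=g\,dt$ and $g/q=1/x'\dot\beta_0(\tau)$, this is (3) divided by $\sqrt n$.

**Part II ($\alpha\le2$).** Take $r$ as in the proof of Theorem 2, now with $\omega=\lceil\sqrt n\rceil$ and $a=a_0/\sqrt n$. Put $s=\pi/\omega$, $f_0=g$ and $f_1=g(1+ar)$. Consider the four models in which $Y$ is independent of $Z$ and has density $f_j$ or $f_j(\cdot-s)$, for $j=0,1$. By (14), they belong to $\Theta$ for small $a_0$. They satisfy $\|b\|_\infty+\|\dot b\|_\infty\le Cn^{-1/2}$, so they lie in $\Theta_n(\beta_0)$.

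Translation by $s$ adds $se_1$ to $\beta$. In a linear Gaussian shift, the Hellinger affinity between $\beta$ and $\beta+se_1$ does not depend on $\beta$. In $\mathcal E_n$, the translation reverses the sign of $\cos(\omega y)$. Thus, in $L^2(dy)$,

$$\sqrt{f_j(y-s)}-\sqrt{f_j(y)}=-\tfrac s2\sigma\sqrt g-ja\chi\sqrt g\cos(\omega y)+o(n^{-1/2}).$$

By the Riemann–Lebesgue lemma, the affinity between the two product measures tends to

$$\exp\Big(-\frac{\pi^2}8\int\sigma^2g-\frac{ja_0^2}4\int\chi^2g\Big).$$

The limits for $j=0$ and $j=1$ differ. Affinities do not decrease under Markov kernels and are uniformly continuous in total variation, so asymptotic equivalence preserves their limits. No sequence of linear Gaussian shifts can therefore be equivalent to $\mathcal E_n$. ∎

### Proof of Corollary 2

For part (i), compose the selector with the kernel provided by Theorem 1. For part (ii), the stated selector maximizes the posterior probability of the model in $\mathcal W_n$. It is thus the Bayes rule for the loss $1\{S\ne S_T(\beta)\}$. By part (i), the two Bayes risks differ by $o(1)$. ∎
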